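# ON EFFICIENT ESTIMATION OF FUNCTIONALS OF A DENSITY THAT MAY VANISH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functionals of a density $f$ on $\mathbb R^d$ that are smooth in $\sqrt f$ with respect to the norm of the Sobolev space $W_m$ are studied. No lower bound on $f$ is imposed. A plug-in estimator with a data-driven bandwidth is shown to be strongly consistent whenever $\sqrt f\in W_m$. Suppose that $\sqrt f\in W_s$, $E|X|^a<\infty$ and $s(1-d/a)>2m+d/2$, and that the derivative of the functional satisfies a smoothness and a domination condition. Then the estimator, taken of order at least $s$, is asymptotically normal about the true value and efficient. This applies to Fisher information with $m=1$, for which no estimator is $\sqrt n$-consistent at all such densities if the inequality is strictly reversed.

*2010 Mathematics Subject Classification.* 62G07, 62G20.

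*Key words and phrases.* Plug-in estimator, square root of a density, consistency, central limit theorem, efficiency, Fisher information, entropy.

## 1. Introduction

The estimation of smooth integral functionals of a density is well understood. On the line, a functional containing $m$ derivatives admits the rate $n^{-1/2}$ when the density has more than $2m+1/4$ derivatives ([1], [2]). Kernel plug-in estimators are treated in [3] and [4]. Fisher information and Shannon entropy fit this theory only when the density is bounded away from zero on its support.

In [5], E. Nadaraya and G. Sokhadze considered general unbounded functionals $\mathfrak M$ of a strictly positive density on the line. They truncate $\mathfrak M$ to a functional $\mathfrak M_n$, substitute a kernel estimator, and state consistency and asymptotic normality. Their central limit theorem is centred at the value of $\mathfrak M_n$ on the smoothed density, so it gives no $\sqrt n$-inference about $\mathfrak Mf$.

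For entropy and related functionals without derivatives, efficient estimators were later obtained under a moment condition and bounds on the derivatives of $f$ relative to $f$ ([6], [7]). Minimax rates for entropy without a lower bound were found in [8] for smoothness at most 2. For Fisher information less is known. The estimator of [9] and a clipped version were analysed in [10], under a lower bound on $f$ or a known bound on the score, with rates slower than $n^{-1/2}$. A consistent estimator was given in [11]. We know of no earlier efficiency theorem for Fisher information that allows zeros and polynomial tails.

Let $X_1,\dots,X_n$ be independent copies of a vector $X\in\mathbb R^d$ with density $f$, and put $u=\sqrt f$. We regard $\mathfrak M$ as a functional of $u$ and construct one estimator $\widehat f_n=\widehat u_n^{\,2}$. It depends on $\mathfrak M$ only through the order $m$ of the Sobolev space $W_m$ on which the functional is considered. Neither positivity of $f$ nor truncation of $\mathfrak M$ is needed.

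If $u\in W_m$, then $\mathfrak M\widehat f_n$ is strongly consistent for every functional continuous at $u$ (Theorem 2). Suppose in addition that $u\in W_s$, $E|X|^a<\infty$ and
$$s\Big(1-\frac da\Big)>2m+\frac d2. \tag{1}$$
Then, under the conditions on $\mathfrak M$ in Section 2, $\sqrt n(\mathfrak M\widehat f_n-\mathfrak Mf)$ is asymptotically normal with the efficient variance (Theorem 3). The estimator uses an upper bound for $s$, but neither $s$ nor $a$.

For Fisher information and its analogues of each order $m\ge2$, the rate $n^{-1/2}$ cannot be attained at all such densities if (1) is strictly reversed (Theorem 4). The same threshold, with $m=0$, holds for entropy, where we use a one-step correction. The case of equality in (1) is left open.

Our smoothness assumption concerns $\sqrt f$, so it is not nested with the assumptions of [5]; see [12] on the smoothness of roots. It is natural for Fisher information, which is finite exactly when $u\in W_1$.

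Several tools are borrowed. Smoothing the roots of local frequencies is the root–unroot idea of [13]. Cells containing a logarithmic power of observations resemble the neighbourhoods of [6]. Estimating Taylor terms from independent blocks is a device of [14] and [15]. The lower bound combines moment matching [16] with a prior on infinitely many scales, as in [17]. What is added here is a local square root that is exact on squares of nonnegative polynomials, together with a partition on which its bias remains of second order near the zeros of $f$.

## 2. Notation and Conditions

Let $W_s$ be the $L_2$-Sobolev space of real order $s$ on $\mathbb R^d$, with norm $\|\cdot\|_s$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L_2(\mathbb R^d)$, and $\|\cdot\|_Q$ for $L_2(Q)$. The dyadic cubes of side $t$ form the partition $\mathcal D_t$. A cube $Q$ has side $\delta_Q$, volume $|Q|$ and probability $p_Q$. Constants $C,c>0$ do not depend on $n$, on the cube or on the sample, and $n$ is always sufficiently large.

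Fix an integer $m\ge0$ and a real number $\ell>m$, the order of the estimator. Let $e_Q$ be the distance in $L_2(Q)$ from $u$ to the polynomials of degree less than $\ell$, and put $e(t)^2=\sum_{Q\in\mathcal D_t}e_Q^2$.

Let $|u|_{s,Q}$ be the Sobolev–Slobodeckij seminorm on $Q$. For $u\in W_s$, $|\alpha|\le s\le\ell$ and disjoint cubes of side at most 1, the Bramble–Hilbert lemma [18] and scaling give
$$e_Q\le C\delta_Q^s|u|_{s,Q},\qquad \|D^\alpha u\|_Q\le C\delta_Q^{-|\alpha|}\big(\|u\|_Q+\delta_Q^s|u|_{s,Q}\big),\qquad \sum_Q|u|_{s,Q}^2\le C\|u\|_s^2. \tag{2}$$

For the density we use the following conditions:

**(f1)** $u\in W_s$, where $m<s\le\ell$;

**(f2)** $E|X|^a<\infty$, where $0<a\le\infty$, and $a=\infty$ means that $X$ is bounded.

Put
$$\omega=2s+d+\frac{2sd}{a},\qquad \kappa=\frac{2(s-m)}{\omega}.$$
Inequality (1) is equivalent to $\kappa>1/2$.

For the kernel we assume throughout:

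**(k)** $K\in C_c^\infty$ is even, $\int K=1$, and its moments of orders $1,\dots,\lceil2\ell\rceil$ vanish.

We write $K_h=h^{-d}K(\cdot/h)$.

Put $Tv=\mathfrak M(v^2)$ and $u^*=\sum_{|\alpha|\le2m}|D^\alpha u|$. The conditions on the functional are:

**($\mathfrak M$1)** $T$ is defined and measurable in a $W_m$-neighbourhood of $u$, and is continuous at $u$;

**($\mathfrak M$2)** there is $\psi$ with $E\psi^2(X)<\infty$ such that, for $g=2u\psi$ and all small $w\in W_m$,
$$|T(u+w)-Tu-\langle g,w\rangle|\le C\|w\|_m^2;$$

**($\mathfrak M$3)** $g\in W_{s-2m}$ and $|g|\le Cu^*$ almost everywhere.

The function $\psi$ need not be bounded.

**A local square root.** Let $U=[0,1]^d$, and let $\mathcal P$ be the space of polynomials of degree at most $2\ell$ on $U$, with the uniform norm $|\cdot|$. Define $\pi_y\in\mathcal P$ by $\int_U\pi_yP=P(y)$ for all $P\in\mathcal P$. Then $\Pi w=\int_U\pi_yw(y)\,dy$ is the orthogonal projection onto $\mathcal P$.

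Let $Y^0$ be a convex combination of the $\pi_y$. Then $|Y^0|\le C$ and $\int_UY^0=1$. Hence $Y^0(z)\ge1$ at the lexicographically first point $z$ where $Y^0$ is maximal. For $Y$ near $Y^0$, let $SY$ consist of the terms of degree less than $\ell$ in the Taylor series of $\sqrt Y$ at $z$, and put
$$\Phi(Y)=SY\cdot\left(\frac32-\frac{\int_U(SY)^2}{2\int_UY}\right).$$

On the complex ball $|Y-Y^0|\le1/2$, both $Y(z)$ and $\int_UY$ have real part at least $1/2$. So $\Phi$ is holomorphic and bounded there, uniformly in $Y^0$. By Cauchy's estimates, $\Phi$ and $\Phi'$ are uniformly Lipschitz on the ball of radius $3/8$. Also, the $j$-linear maps $\Phi_j=\Phi^{(j)}(Y^0)/j!$ have norms at most $C^j$ for $j\ge1$.

**Lemma 1.** *(a) If $w\ge0$ and $|\Pi w^2-Y^0|\le1/4$, then $\|\Phi(\Pi w^2)-w\|_U\le C\varepsilon$, where $\varepsilon$ is the $L_2(U)$-distance from $w$ to the polynomials of degree less than $\ell$.*

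*(b) If $|Y^0-1|\le1/4$, then $\big|\int_U\Phi_1\pi_y-\frac12\big|\le C|Y^0-1|$ for all $y\in U$.*

*Proof.* (a) We have $\|w\|_U^2=\int_U\Pi w^2\le5/4$, and $\Phi$ is bounded. So it suffices to consider $\varepsilon$ below a small constant. Let $P$ be the best approximation of $w$. Then
$$|\Pi w^2-P^2|\le C\int_U|w^2-P^2|\le C\varepsilon\le1/8,$$
and therefore $P(z)^2\ge5/8$.

The Lipschitz constant of $P$ is at most $C$. If $P(z)$ were negative, we would have $P\le-1/2$ on a set of measure at least $c$. This is impossible for small $\varepsilon$, because $w\ge0$. Thus $S(P^2)=P$ and $\Phi(P^2)=P$. The Lipschitz property of $\Phi$ gives (a).

(b) Put $Z'=S'(1)Z$. Differentiation gives $\Phi'(1)Z=Z'-\int_UZ'+\frac12\int_UZ$, so $\int_U\Phi'(1)\pi_y=1/2$. Now use the Lipschitz property of $\Phi'$. ∎

**The estimator.** Put
$$r=\lceil\log n\rceil,\quad q=\Big\lfloor\frac n{r+1}\Big\rfloor,\quad N=rq,\quad \lambda=\frac{\log^5n}{n},\quad \gamma=\frac1{\sqrt n\log^2n}.$$
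Form disjoint blocks of $q$ observations, numbered $0,\dots,r$, with empirical measures $F_0,\dots,F_r$. Write $\widehat p_Q=F_0(Q)$ and
$$\widehat\tau(t)=\sum_{Q\in\mathcal D_t}\min(\widehat p_Q,\lambda),\qquad \tau(t)=\sum_{Q\in\mathcal D_t}\min(p_Q,\lambda).$$
The bandwidth $h$ is the smallest power of 2 in $[1/n,1]$ for which
$$\widehat\tau(h)\le h^{2\ell}+h^{2m}\gamma. \tag{3}$$
The value 1 always satisfies (3).

Call a cube *heavy* if $\widehat p_Q>\lambda$, and *light* otherwise. Start from the heavy cubes of $\mathcal D_h$, and keep splitting a cube whenever all its $2^d$ children are heavy. This process terminates. The resulting cubes are called *leaves*. Every leaf is heavy and has a light child.

For a leaf $Q$, let $A_Q$ be the translation and dilation taking $Q$ onto $U$. Let $J_Qw=|Q|^{-1/2}(w\circ A_Q)1_Q$; this is an isometry of $L_2(U)$ onto $L_2(Q)$. Put
$$\xi_Q(x)=\widehat p_Q^{-1}1_Q(x)\pi_{A_Qx},\qquad Y_Q^b=\int\xi_Q\,dF_b,\qquad Z_Q^b=Y_Q^b-Y_Q^0.$$
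On each leaf, $\Phi$ and $\Phi_j$ are formed with $Y^0=Y_Q^0$. Define
$$\widetilde u=\sum_{\text{leaves}}\sqrt{\widehat p_Q}\,J_Q\Big\{\Phi(Y_Q^0)+\frac1r\sum_{b=1}^r\Phi_1Z_Q^b+\sum_{j=2}^r\Phi_j[Z_Q^1,\dots,Z_Q^j]\Big\},$$
$$\widehat u_n=K_h*\widetilde u,\qquad \widehat f_n=\widehat u_n^{\,2}.$$
If $\widehat u_n$ falls outside the domain of $T$, set $\mathfrak M\widehat f_n=0$.

## 3. Remainder Estimation

In this section $f$ is an arbitrary density. Put $\eta=(\log n/(q\lambda))^{1/2}\asymp\log^{-3/2}n$, so that $r\eta\to0$.

The intersections of cubes with sets $\{P>0\}$, $\deg P\le2\ell$, form a Vapnik–Chervonenkis class. The relative deviation inequality for such a class ([19], Theorem 5.1) gives, with probability at least $1-n^{-4}$ and for all its sets $A$,
$$|F_b(A)-p_A|\le C\Big(\sqrt{\frac{p_A\log n}q}+\frac{\log n}q\Big)\le C\eta\max(p_A,\lambda), \tag{4}$$
where $p_A=\int_Af$. Denote this event by $\Omega_b$.

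We next compare $\widehat\tau$ with $\tau$, using a result of [20].

**The self-bounding inequality.** Let $\Sigma\ge0$ be a function of independent variables, and let $\Sigma_i$ not depend on the $i$-th of them. If $0\le\Sigma-\Sigma_i\le1$ and $\sum_i(\Sigma-\Sigma_i)\le\Sigma$, then
$$\mathsf P\{|\Sigma-E\Sigma|>E\Sigma/2\}\le2e^{-E\Sigma/10}.$$

By concavity of $x\mapsto\min(x,q\lambda)$, this applies to $\Sigma=q\widehat\tau(t)$, with $\Sigma_i$ obtained by deleting one observation. For a binomial variable $B$ and $x\ge1$ we have
$$c\min(EB,x)\le E\min(B,x)\le\min(EB,x).$$
For the lower bound, use $\mathsf P\{B\ge1\}\ge EB/2$ if $EB\le1$, and the Paley–Zygmund inequality otherwise. Hence $E\Sigma\asymp q\tau(t)\ge q\lambda\asymp\log^4n$.

We may therefore add to $\Omega_0$ the requirement that $c\tau(t)\le\widehat\tau(t)\le C\tau(t)$ for all powers of 2 in $[1/n,1]$. The event $\Omega=\bigcap_b\Omega_b$ then has probability at least $1-n^{-3}$.

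From now on we condition on block 0 and assume $\Omega_0$. By (4), light cubes have $p_Q\le2\lambda$, and heavy cubes have $|p_Q/\widehat p_Q-1|\le C\eta$. Writing $\tau=\tau(h)\ge\lambda$, we obtain
$$\sum_{\text{light }Q\in\mathcal D_h}p_Q\le2\tau,\qquad \sum_{\text{leaves}}|Q|\le\frac{Ch^d\tau}\lambda,\qquad h^{-2m}\tau\le C\big(h^{2(\ell-m)}+\gamma\big). \tag{5}$$

For a leaf, define $w_Q$ by $u1_Q=\sqrt{\widehat p_Q}\,J_Qw_Q$, and put
$$Y_Q=\int\xi_Qf=\Pi w_Q^2,\qquad Z_Q=Y_Q-Y_Q^0.$$
For fixed $y\in U$, the function $x\mapsto\pi_{A_Qx}(y)$ is a polynomial bounded by $C$ on $Q$. Integrating (4) over its level sets gives $|Y_Q^b-Y_Q|\le C\eta$ on $\Omega_b$. Thus $|Z_Q|\le C\eta$, and $|Z_Q^b|\le C\eta$ on $\Omega_b$.

Let $\overline u$ be the conditional expectation of $\widetilde u$. Since the blocks are independent, $\overline u$ is obtained by replacing every $Z_Q^b$ with $Z_Q$. The expression in braces then becomes the Taylor polynomial of order $r$ for $\Phi(Y_Q)$. Its error is at most $\sum_{j>r}(C\eta)^j\le n^{-2}$. By Lemma 1(a), on each leaf
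$$\|\overline u-u\|_Q\le Ce_Q+n^{-2}\sqrt{\widehat p_Q}. \tag{6}$$
Subdivision does not increase $\sum e_Q^2$, and $\overline u=0$ on the light cubes of $\mathcal D_h$. So (5) and (6) give
$$\|\overline u-u\|^2\le C\big(e(h)^2+\tau\big). \tag{7}$$

To treat $\widetilde u-\overline u$, define linear maps on $\mathcal P$ by
$$G_Q^b=\sum_{j=\max(2,b)}^r\Phi_j[Z_Q^1,\dots,Z_Q^{b-1},\,\cdot\,,Z_Q,\dots,Z_Q]$$
on the event $\Omega_0\cap\dots\cap\Omega_{b-1}$, and $G_Q^b=0$ off it. They depend only on the blocks preceding block $b$, and their norms are at most $C\eta$.

Number the observations of blocks $1,\dots,r$ consecutively as $X_1,\dots,X_N$. Let $b(i)$ be the block of $X_i$, and let $E_{i-1}$ denote expectation given block 0 and $X_1,\dots,X_{i-1}$. Replacing the arguments $Z_Q^b$ with $Z_Q$ one at a time, we find on $\Omega$ that
$$\widetilde u-\overline u=\frac1N\sum_{i=1}^N(V_i-E_{i-1}V_i),\qquad V_i=\sum_{\text{leaves}}\sqrt{\widehat p_Q}\,J_Q\big(\Phi_1+rG_Q^{b(i)}\big)\xi_Q(X_i). \tag{8}$$
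If $X_i$ lies in the leaf $Q$, then $V_i$ is supported in $Q$ and $\|V_i\|\le C\widehat p_Q^{-1/2}$. If $X_i$ lies in no leaf, then $V_i=0$.

Let $k\in\{0,m\}$. By Young's inequality,
$$\|K_h*v\|_k\le Ch^{-k}\|v\|,\qquad \|K_h*v\|_k\le Ch^{-k-d/2}\|v\|_{L_1}.$$
The second bound, together with $\|V_i\|_{L_1}\le|Q|^{1/2}\|V_i\|$ and (5), yields
$$\|K_h*V_i\|_k\le\frac{Ch^{-k}}{\sqrt\lambda},\qquad E_{i-1}\|K_h*V_i\|_k^2\le Ch^{-2k-d}\sum_{\text{leaves}}|Q|\le\frac{Ch^{-2k}\tau}{\lambda}.$$

**Pinelis's inequality** ([21], Theorem 3.4, in Bernstein's form). If $d_i$ are martingale differences in a Hilbert space, with $\|d_i\|\le A$ and $\sum_iE_{i-1}\|d_i\|^2\le B^2$, then
$$\mathsf P\Big\{\Big\|\sum_id_i\Big\|\ge x\Big\}\le2\exp\Big\{-\frac{x^2}{2B^2+2Ax/3}\Big\}.$$

Apply it in $W_k$ with $x=Nh^{-k}\sqrt\tau$. Since $\tau\ge\lambda$, the probability is at most $2e^{-cN\lambda}\le n^{-3}$. Finally,
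$$\widehat u_n-u=K_h*(\widetilde u-\overline u)+K_h*(\overline u-u)+(K_h*u-u).$$
Using (7) for the middle term, we arrive at the following theorem.

**Theorem 1.** *Let $k\in\{0,m\}$ and $u\in W_k$. For large $n$, with probability at least $1-n^{-2}$, the event $\Omega$ holds and*
$$\|\widehat u_n-u\|_k^2\le C\Big\{\|K_h*u-u\|_k^2+h^{-2k}\big(e(h)^2+\tau(h)\big)\Big\}.$$

## 4. Consistency

For fixed $t$, dominated convergence gives $\tau(t)\to0$ as $n\to\infty$. So on $\Omega_0$ every fixed dyadic $t\le1$ eventually satisfies (3). Consequently, on $\Omega_0$ the bandwidth is bounded by a nonrandom sequence tending to zero. By (5), the same holds for $h^{-2m}\tau(h)$.

Let $u\in W_k$ with $k\in\{0,m\}$. Then $\|K_t*u-u\|_k\to0$ as $t\to0$. Moreover, $e(t)=o(t^k)$. Indeed, $e(t)$ is a seminorm of $u$ bounded by $Ct^k\|u\|_k$, and it is $O(t^\ell)$ on the dense subspace $C_c^\infty$.

Theorem 1 and the Borel–Cantelli lemma now give $\|\widehat u_n-u\|_k\to0$ almost surely. The case $k=0$ covers every density. Since balls of $W_m$ are closed in $L_2$, it forces $\|\widehat u_n\|_m\to\infty$ when $u\notin W_m$. We have proved the following.

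**Theorem 2.** *If $u\in W_m$, then with probability 1 we have $\|\widehat u_n-u\|_m\to0$, and hence $\mathfrak M\widehat f_n\to\mathfrak Mf$ simultaneously for all functionals satisfying* **($\mathfrak M$1)**. *If $u\notin W_m$, then $\|\widehat u_n\|_m\to\infty$ with probability 1.*

## 5. Central Limit Theorem

In this section we assume **(f1)**, **(f2)** and $s>2m+d/2$, so that $u$ is bounded and continuous. We also assume that either $\kappa>1/2$ or $\ell=s$. Put
$$\rho=h^{2(s-m)}+h^{-2m}\tau.$$

We first bound $\rho$. At most $C(R/t)^d$ cubes of $\mathcal D_t$ meet the ball of radius $R\ge1$, and the other cubes have total probability at most $CR^{-a}$. Optimizing in $R$, or fixing it when $a=\infty$, gives
$$\tau(t)\le C(\lambda t^{-d})^{1/(1+d/a)},\qquad \lambda\le t^d\le1.$$
Hence $\tau(t)\le Ct_*^{2s}$ for $t_*\le t\le1$, where $t_*=\lambda^{1/\omega}$. Note that $t_*^{2(s-m)}=\lambda^\kappa$.

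If $\kappa>1/2$, then $\lambda^\kappa=o(\gamma)$, and on $\Omega_0$ the power of 2 in $[t_*,2t_*)$ satisfies (3). If $\ell=s$, a power of 2 comparable to a large constant multiple of $t_*$ satisfies (3). In both cases $h\le Ct_*$, and by (5),
$$\rho\le C(\lambda^\kappa+\gamma)\quad\text{on }\Omega_0. \tag{9}$$
By (2), (7), **(k)** and Theorem 1, with probability tending to 1,
$$\|\overline u-u\|^2\le Ch^{2m}\rho,\qquad \|\widehat u_n-u\|_m^2\le C\rho. \tag{10}$$

The next lemma is the reason for the choice of the partition. The Cauchy–Schwarz inequality alone would give only $h^m\sqrt\rho$.

**Lemma 2.** *On $\Omega_0$ we have $\int u^*|\overline u-u|\le C\rho$.*

*Proof.* Let $Q$ be a leaf, $Q'$ a light child, and $P$ the best approximation of $u$ on $Q$. Norms on polynomials of bounded degree are equivalent, so
$$\|u\|_Q\le e_Q+C\|P\|_{Q'}\le C(e_Q+\sqrt\lambda).$$
By (2), it follows that $\|u^*\|_Q\le C\delta_Q^{-2m}(\sqrt\lambda+\delta_Q^s|u|_{s,Q})$. By (6), the leaves contribute at most
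$$C\sum\delta_Q^{2s-2m}|u|_{s,Q}^2+C\sqrt\lambda\sum\delta_Q^{s-2m}|u|_{s,Q}+n^{-2}\|u^*\|.$$
The first term is at most $Ch^{2(s-m)}$. The last is at most $C\rho$, because $\rho\ge\lambda$. Since $2s-4m>d$, the Cauchy–Schwarz inequality and (5) bound the middle term by
$$C\Big(\lambda h^{2s-4m-d}\sum_{\text{leaves}}|Q|\Big)^{1/2}\le Ch^{s-2m}\sqrt\tau\le C\rho.$$

On the light cubes of $\mathcal D_h$ we have $\overline u=0$. By (2) and (5), they contribute at most
$$Ch^{-2m}\sum\big(p_Q+h^s|u|_{s,Q}\sqrt{p_Q}\big)\le Ch^{-2m}(\tau+h^s\sqrt\tau)\le C\rho.\qquad∎$$

We now identify the linear term. Write $\overline\psi_n$ for the average of $\psi(X_i)-E\psi(X)$ over the whole sample.

**Lemma 3.** *Let $g=2u\psi$ with $E\psi^2(X)<\infty$. Let $g_n$ be random elements of $L_2$ which, jointly with block 0, are independent of blocks $1,\dots,r$. If $\|g_n-g\|\to0$ in probability, then*
$$\langle g_n,\widetilde u-\overline u\rangle=\overline\psi_n+o_P(n^{-1/2}).$$

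*Proof.* For $\phi\in L_2$ and $x$ in a leaf $Q$, put
$$L\phi(x)=\Big(\frac{|Q|}{\widehat p_Q}\Big)^{1/2}\int_U(\phi\circ A_Q^{-1})\,\Phi_1\pi_{A_Qx},$$
and put $L\phi=0$ outside the leaves. Then $|L\phi|\le C\widehat p_Q^{-1/2}\|\phi\|_Q$ on $Q$. The same estimate applies to the part of $V_i$ containing $G_Q^{b(i)}$, with an additional factor $r\eta$. Therefore, on $\Omega_0$,
$$\int(L\phi)^2f\le C\|\phi\|^2,\qquad E_{i-1}\big(\langle\phi,V_i\rangle-L\phi(X_i)\big)^2\le C(r\eta)^2\|\phi\|^2. \tag{11}$$

Let $\phi$ be continuous, with compact support in the open set $\{u>0\}$. Consider the leaves that meet this support. Since $h\to0$, on them we have, uniformly,
$$\frac{\widehat p_Q}{|Q|f(x)}\to1,\qquad w_Q\to1,\qquad Y_Q^0\to1.$$
By Lemma 1(b), $L\phi-\phi/(2u)\to0$ uniformly on these leaves. On the other leaves both terms vanish. The light cubes of $\mathcal D_h$ have probability at most $2\tau\to0$, and $\phi/(2u)$ is bounded. Hence $L\phi\to\phi/(2u)$ in $L_2(f)$, uniformly on $\Omega_0$.

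Such functions $\phi$ approximate $g$ in $L_2$. The first bound in (11) then gives $Lg\to\psi$ in $L_2(f)$. Conditioning also on $g_n$, we obtain
$$E_{i-1}\big(\langle g_n,V_i\rangle-\psi(X_i)\big)^2\le C\|g_n-g\|^2+o(1),$$
with a nonrandom $o(1)$ that does not depend on $i$.

By (8) and the orthogonality of martingale differences, $\langle g_n,\widetilde u-\overline u\rangle$ differs by $o_P(n^{-1/2})$ from the average of $\psi(X_i)-E\psi(X)$ over blocks $1,\dots,r$. Since $N/n\to1$, this average is $\overline\psi_n+o_P(n^{-1/2})$. ∎

Assume now **($\mathfrak M$1)**–**($\mathfrak M$3)**. By (10),
$$\mathfrak M\widehat f_n-\mathfrak Mf=\langle g,\widehat u_n-u\rangle+O_P(\rho).$$
Put $g_n=K_h*g$. Since $K$ is even,
$$\langle g,\widehat u_n-u\rangle=\langle g_n,\widetilde u-\overline u\rangle+\langle g,\overline u-u\rangle+\langle g_n-g,\overline u-u\rangle+\langle g,K_h*u-u\rangle.$$

Conditions **(k)** and **($\mathfrak M$3)** give $\|g_n-g\|\le Ch^{s-2m}$. So Lemma 3 applies to the first term. The second term is $O(\rho)$ by Lemma 2. By (10), the third is at most $Ch^{s-m}\sqrt\rho\le C\rho$.

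For the fourth term, note that the Fourier transform of $K$ satisfies $|\mathcal FK(y)-1|\le C|y|^{2s-2m}$. By Plancherel's identity, this term is at most $Ch^{2s-2m}\|g\|_{s-2m}\|u\|_s\le C\rho$.

It remains to interpret the variance. Let $\zeta$ be smooth and bounded together with all its derivatives, and let $E\zeta(X)=0$. By **($\mathfrak M$2)**, the derivative of $\mathfrak M(f(1+t\zeta))$ at $t=0$ is $E\psi(X)\zeta(X)$. Such $\zeta$ are dense among the centred functions of $L_2(f)$. Hence $\psi-E\psi(X)$ is the efficient influence function ([22], Chapter 25).

Together with (9) and $\gamma=o(n^{-1/2})$, this proves the main result.

**Theorem 3.** *Let* **(f1)**, **(f2)** *and* **($\mathfrak M$1)**–**($\mathfrak M$3)** *hold.*

*(a) If $s(1-d/a)>2m+d/2$, then $\mathfrak M\widehat f_n-\mathfrak Mf=\overline\psi_n+o_P(n^{-1/2})$. Thus the estimator is asymptotically efficient, and*
$$\sqrt n\,\big(\mathfrak M\widehat f_n-\mathfrak Mf\big)\stackrel d\longrightarrow N\big(0,\operatorname{Var}\psi(X)\big).$$

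*(b) If $s>2m+d/2$, $\kappa\le1/2$ and $\ell=s$, then $\mathfrak M\widehat f_n-\mathfrak Mf=O_P\big((n^{-1}\log^5n)^\kappa\big)$.*

## 6. Lower Bound

Consider the functionals
$$\mathfrak I_0f=-\int f\log f,\qquad \mathfrak I_mf=\sum_{|\alpha|=m}\|D^\alpha\sqrt f\|^2\quad(m\ge1).$$
Fix $s>m$, $0<a\le\infty$ and $\beta>\kappa$.

Choose a nonnegative $\chi\in C_c^\infty((0,1)^d)$ with $\|\chi\|=1$, symmetric under $x_1\mapsto1-x_1$ and positive at $(\frac14,\frac12,\dots,\frac12)$. Put $\zeta(x)=\sin2\pi x_1$ and $\chi_\theta=\chi\sqrt{1+\theta\zeta}$. By symmetry, $\|\chi_\theta\|=1$.

The function $\Theta(\theta)=\mathfrak I_m(\chi_\theta^2)$ is analytic on $(-1,1)$ and is not a polynomial. For $m=0$ and $m=1$ it differs by an affine function from, respectively,
$$-\int\chi^2(1+\theta\zeta)\log(1+\theta\zeta)\qquad\text{and}\qquad\frac{\theta^2}4\int\frac{\chi^2|\nabla\zeta|^2}{1+\theta\zeta}.$$
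In both expressions all Taylor coefficients of positive even order are nonzero. For $m\ge2$, the function $\Theta$ is unbounded as $\theta\to-1$, because $\chi_{-1}$ has a corner along $x_1=1/4$ and does not belong to $W_2$.

Take $\varepsilon>0$ with $\beta(\omega-\varepsilon)>2(s-m)$, and an integer $k$ with $\varepsilon(k+1)>\omega$. By the Hahn–Banach theorem, there are probability measures $\nu_0,\nu_1$ on $[-1/2,1/2]$ whose first $k$ moments agree and for which $\int\Theta\,d\nu_0\ne\int\Theta\,d\nu_1$.

For $j\ge1$ put
$$t_j=2^{-j^2},\qquad \mu_j=2^{-j}t_j^{2s},\qquad M_j=\big\lceil2^{-j}t_j^{-1-2s/a}\big\rceil^d.$$
Level $j$ is a cube made of $M_j$ cells of side $t_j$. Place the levels side by side along the positive first axis, starting at the origin. Level $j$ then lies within distance $Ct_j^{-2s/a}$ of the origin.

On each cell $Q$ of level $j$ put
$$u=\sqrt{\mu_j/M_j}\;J_Q\chi_{\theta_Q},\qquad |\theta_Q|\le1/2.$$
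Give the remaining mass $1-\sum\mu_j$ to a multiple of a translate of $\chi^2$ in the half-space $x_1<0$.

By interpolation between integer orders, level $j$ has $W_s$-norm at most $C\sqrt{\mu_j}\,t_j^{-s}=C2^{-j/2}$. For $a<\infty$ it contributes at most $C2^{-j}$ to $E|X|^a$, and for $a=\infty$ the support is bounded. So every such $f=u^2$ satisfies $u\in W_s$ and **(f2)**.

Up to a term independent of the parameters, level $j$ contributes
$$\mu_jt_j^{-2m}\cdot\frac1{M_j}\sum_Q\Theta(\theta_Q) \tag{12}$$
to $\mathfrak I_mf$.

Let $\sigma_j$ be independent fair bits. Given them, draw the parameters of level $j$ independently from $\nu_{\sigma_j}$. Consider samples of size $n_j=\lfloor t_j^{\varepsilon-\omega}\rfloor$, and condition on the parameters of all other levels.

A cell of level $j$ has probability $\mu_j/M_j=t_j^{\omega+o(1)}$, whatever the parameters are. So the probability that some such cell contains more than $k$ observations is at most
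$$M_j(n_j\mu_j/M_j)^{k+1}\to0.$$
Off this event, the likelihood is a product of polynomials of degree at most $k$ in the separate variables $\theta_Q$. Its averages under $\sigma_j=0$ and $\sigma_j=1$ therefore coincide there. Thus the total variation distance between the two laws of the sample tends to zero, uniformly in the parameters of the other levels.

By (12) and Chebyshev's inequality, under the two values of $\sigma_j$ the quantity $\mathfrak I_mf$ lies, with probability tending to 1, in two intervals separated by at least
$$c\mu_jt_j^{-2m}=t_j^{2(s-m)+o(1)}\gg n_j^{-\beta}.$$
Hence, for any estimators $T_n$, the prior mean of $\mathsf P_f\{|T_{n_j}-\mathfrak I_mf|>n_j^{-\beta}\}$ is at least $1/2-o(1)$. By Fatou's lemma, the upper limit of these probabilities has prior mean at least $1/2$. This yields the following theorem.

**Theorem 4.** *Let $s>m\ge0$, $0<a\le\infty$ and $\beta>\kappa$. For every sequence of estimators $T_n$ there is a density $f$ with $\sqrt f\in W_s$, satisfying* **(f2)**, *such that*
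$$\limsup_{n\to\infty}\mathsf P_f\big\{|T_n-\mathfrak I_mf|>n^{-\beta}\big\}\ge\frac12.$$
*In particular, if $s(1-d/a)<2m+d/2$, no estimator of $\mathfrak I_mf$ is $\sqrt n$-consistent at all such densities.*

## 7. Examples

**Fisher information and its analogues.** The weak derivatives of a Sobolev function vanish almost everywhere on its zero set. Applying this to $v_1\pm v_2$ shows that $Tv=\sum_{|\alpha|=m}\|D^\alpha v\|^2$ depends only on $v^2$. This extends $\mathfrak I_m$, $m\ge1$, to all squares of functions in $W_m$.

For $u\in W_s$ with $s\ge2m$, the derivative of $T$ is $g=2(-1)^m\sum_{|\alpha|=m}D^{2\alpha}u$, and it vanishes almost everywhere on $\{u=0\}$. Conditions **($\mathfrak M$1)**–**($\mathfrak M$3)** therefore hold automatically. By Theorem 4, the threshold in Theorem 3(a) and the exponent in Theorem 3(b) cannot be improved for any $m\ge1$.

In particular, Fisher information is $I(f)=\int|\nabla f|^2/f=4\mathfrak I_1f$, with $I(f)=\infty$ if $u\notin W_1$. By Theorem 2, $I(\widehat f_n)\to I(f)$ almost surely for every density. Under **(f1)**, **(f2)** and $s(1-d/a)>2+d/2$,
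$$\sqrt n\,\big(I(\widehat f_n)-I(f)\big)\stackrel d\longrightarrow N\big(0,\;16\|\Delta\sqrt f\|^2-I(f)^2\big).$$
The variance is a continuous functional of $u\in W_2$, so Theorem 2 with $m=2$ estimates it consistently.

For sufficiently large $\ell$, this covers Student densities with more than $d$ degrees of freedom. It also covers densities with interior zeros, such as $cx^4e^{-x^2}$.

**Smooth functionals of general form.** Let $d=1$ and $m\ge1$, and let $\mathfrak M$ have a bounded second derivative in a $W_m$-neighbourhood of $f$. Suppose that $\mathfrak M'(f)w=\int\psi w$, where $\psi$ is bounded and $u\psi\in W_{s-2m}$. Since $W_m$ is an algebra, $\|(u+w)^2-f\|_m\le C\|w\|_m$ for small $w$. Conditions **($\mathfrak M$1)**–**($\mathfrak M$3)** follow. The functional need not be an integral.

**Shannon entropy.** Let $m=0$, and assume **(f1)**, **(f2)** and $s(1-d/a)>d/2$. Then $a>d$, so $u$ is bounded and integrable. Entropy need not satisfy **($\mathfrak M$2)** or **($\mathfrak M$3)**, and we use a one-step correction.

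Let $v$ be the estimator $\widehat u$ computed from $\lceil n/\log n\rceil$ observations, and compute $\widetilde u$ from the others. Put
$$\varphi(t)=-t^2\log(t^2+n^{-2}),\qquad g_n=\varphi'(v),\qquad \widehat H_n=\int\varphi(v)+\langle g_n,\widetilde u-v\rangle.$$

By (9) and (10), $\|v-u\|^2=O_P(n^{-1/2}\log^{-3/2}n)$. On $\Omega$ the unsmoothed estimator is bounded in $L_2$, and the bandwidth is at least $1/n$. Hence $\sup|v|\le Cn^{d/2}$ with probability tending to 1. On this range $|\varphi''|\le C\log n$. Also, $\log(1+x^2)\le x$ for $x\ge0$ gives $|\int\varphi(u)-\mathfrak I_0f|\le n^{-1}\int u$. Taylor's formula now yields
$$\widehat H_n-\mathfrak I_0f=\langle g_n,\widetilde u-\overline u\rangle+\langle g_n,\overline u-u\rangle+o_P(n^{-1/2}).$$

Since $|g_n|\le C(u+|v-u|)\log n$, Lemma 2, (9) and (10) show that the second term is $o_P(n^{-1/2})$.

Further, $\|g_n-\varphi'(u)\|\le C\|v-u\|\log n\to0$ in probability. By dominated convergence, $\varphi'(u)\to-2u(1+\log f)$ in $L_2$. Lemma 3 with $\psi=-1-\log f$ gives
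$$\sqrt n\,\big(\widehat H_n-\mathfrak I_0f\big)\stackrel d\longrightarrow N\big(0,\operatorname{Var}\log f(X)\big).$$
By Theorem 4, the threshold $s(1-d/a)=d/2$ is again sharp.
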